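# TWO-SIDED DECISION RULE BOUNDS FOR TWO-STAGE STOCHASTIC BILEVEL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stochastic bilevel linear programs with a binary leader and a continuous wait-and-see follower, assuming fixed, bounded and relatively complete recourse and finite second moments. Yanıkoğlu and Kuhn bound the optimistic version from below and the pessimistic version from above. We supply the two missing bounds by means of decision rules that map optimal responses of the follower to optimal responses. Every decomposition of the distribution into polyhedral cells yields four mixed-integer linear programs, at least as tight as the earlier ones, whose only integer variables are those of the leader. For every distribution of $D$ random parameters there exist decompositions into $N$ cells that bracket both optimal values to within $O(N^{-2/D})$. The constant depends on the follower's constraint matrix, the dimension and description of the support, and the magnitude of the data, but not on the number of the leader's variables. No bound that uses only the supports and fixed-order moments of $N$ cells attains a better exponent with this uniformity.

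**Key words.** bilevel programming, stochastic programming, decision rules, simplicial partitions

## 1. Introduction.

In a two-stage stochastic bilevel program, a *leader* commits to a decision $x\in\mathcal X\subseteq\{0,1\}^d$ before a random vector $\xi\in\mathbb R^k$ with distribution $\mathbb P$ is observed. A *follower* who knows both $x$ and $\xi$ then picks a response from
$$
S_x(\xi)=\operatorname*{argmin}_{y\in\mathbb R^n}\{c(\xi)^\top y: Ay\le b_x(\xi)\},
$$
where $A\in\mathbb R^{m\times n}$. The leader pays $q^\top x+v(\xi)^\top y$. The second term lies between
$$
f_x^-(\xi)=\min_{y\in S_x(\xi)}v(\xi)^\top y\qquad\text{and}\qquad f_x^+(\xi)=\max_{y\in S_x(\xi)}v(\xi)^\top y.
$$
These two extremes define the *optimistic* problem
$$
\min_{x\in\mathcal X}\ q^\top x+\mathbb E[f_x^-(\xi)]\tag{$\mathcal O$}
$$
and the *pessimistic* problem
$$
\min_{x\in\mathcal X}\ q^\top x+\mathbb E[f_x^+(\xi)].\tag{$\mathcal P$}
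$$

Yanıkoğlu and Kuhn [17] use linear decision rules to construct two mixed-integer linear programs (MILPs) $\mathcal O^l$ and $\mathcal P^u$ with
$$
\min\mathcal O^l\le\min\mathcal O\le\min\mathcal P\le\min\mathcal P^u.\tag{1.1}
$$
They tighten these bounds with non-linear rules, but prove no convergence result. However rich the rules are, the interval in (1.1) contains $[\min\mathcal O,\min\mathcal P]$. To shrink it further one needs a lower bound on $\mathcal P$ or an upper bound on $\mathcal O$. As explained in [17, §4], the natural decision rule candidates are infinite unless the class of rules contains an exactly optimal policy of the follower, and this obstacle is described there as fundamental. The following example suggests a way around it.

**Example 1.** *A customer whose demand $\zeta$ is uniform on $[0,2]$ can buy from a small nearby store or from two equally distant stores. The third store exists only if the leader opens it by choosing $x=1$. The customer solves*
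$$
\min_{y\ge0}\{y_1+2y_2+2y_3:\ y_1+y_2+y_3=\zeta,\ y_1\le1,\ y_3\le2x\},
$$
*and the leader pays $x/8-y_3$. Here $\min\mathcal O=-1/8$ and $\min\mathcal P=0$. Every optimal policy has $y_1=\min\{\zeta,1\}$, so no affine function of $\zeta$ is optimal. However, the linear map $y\mapsto(y_1,y_2+y_3,0)$ turns every optimal response into an optimal response that earns the leader nothing. This proves $\min\mathcal P\ge0$ without identifying any optimal policy.*

Primal and dual decision rule bounds for single-level problems are developed in [6, 9], and rules defined piecewise on a partition are used, for example, in [4]. The classical partition-based bounds of Jensen and Edmundson–Madansky type are surveyed in [11]. They exploit convexity of the recourse function, whereas $f_x^\pm$ can be non-convex and discontinuous. For bilevel programs under uncertainty we refer to the survey [2]. Structural results and exact methods for finite or sampled distributions can be found in [3, 10, 13], and the approach of [17] is carried over to moment ambiguity in [7]. We know of no earlier decision rule scheme that brackets $\mathcal O$ and $\mathcal P$ separately and is proved to converge.

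We work under the assumptions of [17], restated in Section 2. There $\xi_1=1$, so the number of random parameters is $D=k-1$. Our results are as follows.

- **Two-sided bounds (Theorem 4.1).** Every decomposition of $\mathbb P$ into polyhedral cells yields four MILPs with $d$ binary variables such that
$$
\begin{aligned}
\min\mathcal O^l&\le\min\underline{\mathcal O}\le\min\mathcal O\le\min\overline{\mathcal O}\le\min\mathcal P^u,\\
\min\mathcal O^l&\le\min\underline{\mathcal P}\le\min\mathcal P\le\min\overline{\mathcal P}\le\min\mathcal P^u.
\end{aligned}\tag{1.2}
$$
Their size is polynomial in the size of the instance and of the decomposition. They use only the moments of order at most two of each cell.
- **Convergence (Theorem 5.1).** For every admissible distribution there exist decompositions into $N$ cells for which both brackets have width $O(N^{-2/D})$. We need no density, no bounded support and no uniqueness of the follower's response. For data of bounded norm, the constant is independent of $d$. The cells depend on the follower's cost and constraint matrix. Cells that depend only on the distribution and its support achieve $O(N^{-1/D})$.
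- **Optimality (Theorem 6.1).** With this uniformity, neither exponent can be improved by any bound that is determined by the supports and the fixed-order moments of $N$ cells.

The constants in the rates are not claimed to be polynomial in the size of the follower's problem. The decompositions for general distributions come from a compactness argument, and we claim no efficient algorithm for finding them. For bounded densities on polytopes, ordinary triangulations give explicit convergent bounds (Corollary 5.4).

Several ingredients are borrowed. On a single cell, the bounds $\underline{\mathcal O}$ and $\overline{\mathcal P}$ follow the construction of [17], including its rescaling of a feasible rule by a multiplier. Multiplying constraints is the idea behind the reformulation-linearization technique [15]. Cost-non-increasing linear self-maps of a polytope are used by Shekhovtsov [14] to prove partial optimality in discrete energy minimization. The exact replacement of a random cost by finitely many representatives is the principle of exact quantization [5]; see also [16]. The rates rest on Matoušek's partition theorem [12].

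Section 2 states the assumptions, and Section 3 introduces cells, certificates and feedback rules. The bounds are constructed in Section 4 and analyzed in Sections 5 and 6. Section 7 treats two examples.

**Notation.** The rows of $A$ are $a_j^\top$. The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm, $t^+=\max\{t,0\}$, and $\operatorname{sym}(H)=(H+H^\top)/2$. Simplices are closed and may have any dimension unless stated otherwise. An affine function *cuts* a convex set if it vanishes somewhere, but not everywhere, on the set. It *changes sign* on the set if it takes both a positive and a negative value there.

## 2. Preliminary Results and Assumptions.

The following conditions hold throughout.

**ASSUMPTION 1 (Linearity).** *We have $c(\xi)=C\xi$, $v(\xi)=V\xi$ and $b_x(\xi)=B_x\xi$, where $B_x$ is affine in $x$. The distribution $\mathbb P$ is concentrated on $\Xi=\{\xi:\xi_1=1,\ W\xi\ge0\}$, where $W\in\mathbb R^{\ell\times k}$ and $k\ge2$. The set $\mathcal X$ is non-empty and is given by linear constraints on binary variables.*

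**ASSUMPTION 2 (Second-Order Moments).** *The matrix $\Omega=\mathbb E[\xi\xi^\top]$ is finite and positive definite.*

**ASSUMPTION 3 (Relatively Complete Recourse).** *For all $x\in\mathcal X$ and $\xi\in\Xi$, the set $\{y:Ay\le b_x(\xi)\}$ is a non-empty polytope.*

Our $W$ is the matrix $W-h\mathbf e_1^\top$ of [17]. Assumption 3 is imposed there almost surely, which is equivalent when $\Xi$ is the support of $\mathbb P$. Positive definiteness of $\Omega$ is needed only for the comparison with $\mathcal O^l$.

The closed conic hull of $\Xi$ is $\mathcal K=\{\xi:\xi_1\ge0,\ W\xi\ge0\}$. The parameters for which the follower's problem is feasible form a polyhedral cone, so Assumption 3 extends to $\mathcal K$. For $t>0$ we have
$$
S_x(t\xi)=tS_x(\xi),\qquad f_x^\pm(t\xi)=t^2f_x^\pm(\xi).\tag{2.1}
$$
Moreover, $Ay\le0$ implies $y=0$. Hence $A$ has rank $n$, and $Ay\le b$ implies that $\|y\|$ is at most a constant multiple of $\|b\|$.

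A *basis* is a set $J$ of $n$ row indices for which $A_J$ is invertible. Given vectors $b,c,v$, put
$$
y_J=A_J^{-1}b_J,\qquad \pi_J=-A_J^{-\top}c,\qquad \alpha_J=A_J^{-\top}v.
$$
For all $y$ and $\lambda$, direct substitution gives
$$
\begin{aligned}
c^\top(y-y_J)&=\pi_J^\top(b_J-A_Jy),\\
v^\top(y_J-y)&=(\alpha_J+\lambda\pi_J)^\top(b_J-A_Jy)+\lambda c^\top(y_J-y).
\end{aligned}\tag{2.2}
$$
Two cost vectors are *equivalent* if they give the same signs to all components of all $\pi_J$. There are finitely many equivalence classes, and they depend only on $A$.

**PROPOSITION 2.1.** *Suppose that $Ay\le b$ is feasible.*

*(i) For all $c$ and $v$ there is a basis $J$ with $Ay_J\le b$ and $\alpha_J+\lambda\pi_J\ge0$ for all large $\lambda$. For any such basis, $\pi_J\ge0$, and $y_J$ maximizes $v^\top y$ among the minimizers of $c^\top y$.*

*(ii) Equivalent cost vectors have the same minimizers.*

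*Proof.* For every positive integer $\lambda$, the problem of maximizing $(v-\lambda c)^\top y$ subject to $Ay\le b$ has a primal and dual feasible basis. One basis serves for infinitely many $\lambda$, and hence for all large $\lambda$. This forces $\pi_J\ge0$, and (2.2) gives the rest of (i).

By the first line of (2.2), the minimizers of $c^\top y$ are the feasible points at which all constraints with a positive multiplier in $\pi_J$ are active. The same basis gives the same description for any equivalent cost. ∎

Thus $f_x^+$ is attained by a Borel policy with finitely many linear pieces, and so is $f_x^-$ (replace $v$ by $-v$). Both functions are integrable, and $\mathcal O$ and $\mathcal P$ agree with the formulations over square-integrable policies in [17].

## 3. Decision Rules for the Follower's Problem.

### 3.1. Cells.

A *decomposition* consists of finitely many *cells*, indexed by $s$. Each cell has three components.

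1. A non-empty polytope $Q_s=\{\xi:W_s\xi\ge0,\ \omega_s^\top\xi=1\}\subseteq\mathcal K$ whose conic hull is $\{\xi:W_s\xi\ge0\}$.
2. A non-negative measure $\mathbb P_s$ concentrated on $\Xi\cap\operatorname{cone}(Q_s)$. These measures satisfy $\sum_s\mathbb P_s=\mathbb P$.
3. A *proxy cost* $\hat c_s(\xi)=\hat C_s\xi$. For $\mathbb P_s$-almost every $\xi$ and all $x\in\mathcal X$, its minimizers over the follower's feasible set must be exactly $S_x(\xi)$.

The choice $\hat c_s=c$ is always admissible. If it is made in every cell, we call the decomposition *plain*. For bounded $\Xi$, the basic example is a subdivision of $\Xi$ into polytopes with $\omega_s=\mathbf e_1$, and a single cell is allowed. Other choices of $\omega_s$ let us handle unbounded supports with bounded cells.

Define a measure $\mu_s$ on $Q_s$ by
$$
\int g\,d\mu_s=\int(\omega_s^\top\xi)^2\,g\big(\xi/\omega_s^\top\xi\big)\,\mathbb P_s(d\xi).
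$$
Write $w_s=\mu_s(Q_s)$, $\delta_s=\operatorname{diam}Q_s$ and $\Omega_s=\int\xi\xi^\top d\mathbb P_s$. By (2.1), the proxy condition holds $\mu_s$-almost everywhere, and
$$
\mathbb E[f_x^\pm(\xi)]=\sum_s\int f_x^\pm\,d\mu_s,\qquad \int\xi^\top H\xi\,d\mu_s=\operatorname{Tr}(\Omega_sH).\tag{3.1}
$$
When working in cell $s$, we regard all functions of $\xi$ as functions on the hyperplane $\omega_s^\top\xi=1$. There every affine function equals a unique linear form, and every polynomial of degree at most two equals a unique quadratic form.

### 3.2. Certificates.

Let $\mathcal C_s(x)$ be the convex cone of functions
$$
g(\xi,y)=p(\xi)^\top(b_x(\xi)-Ay)+c(\xi)^\top(u(\xi)-\lambda y)+\hat c_s(\xi)^\top(\hat u(\xi)-\hat\lambda y)+\sigma(\xi).\tag{3.2}
$$
Here $\lambda,\hat\lambda\ge0$ are scalars, and $p,u,\hat u$ are affine rules with
$$
p\ge0,\qquad Au\le\lambda b_x,\qquad A\hat u\le\hat\lambda b_x\qquad\text{on }Q_s.
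$$
The function $\sigma$ is a sum of products of two affine functions that are non-negative on $Q_s$. We also define the polytope
$$
Z_s(x)=\{(\xi,y):\xi\in Q_s,\ Ay\le b_x(\xi)\}.
$$

**PROPOSITION 3.1.**

*(i) If $g\in\mathcal C_s(x)$, then $g(\xi,y)\ge0$ for $\mu_s$-almost every $\xi$ and all $y\in S_x(\xi)$.*

*(ii) The function $\xi^\top H\xi-y^\top G\xi$ belongs to $\mathcal C_s(x)$ if and only if there are matrices $Y,\hat Y$ and entrywise non-negative $\Gamma,\Lambda,\hat\Lambda,\Sigma,\lambda,\hat\lambda$ with*
$$
\begin{gathered}
G=A^\top\Gamma W_s+\lambda C+\hat\lambda\hat C_s,\\
\operatorname{sym}(H)=\operatorname{sym}\big(B_x^\top\Gamma W_s+C^\top Y+\hat C_s^\top\hat Y+W_s^\top\Sigma W_s\big),\\
AY+\Lambda W_s=\lambda B_x,\qquad A\hat Y+\hat\Lambda W_s=\hat\lambda B_x.
\end{gathered}\tag{3.3}
$$

*(iii) Let $\alpha(\xi)$ and $\beta(\xi,y)$ be affine. If both are non-negative on $Z_s(x)$, then $\alpha\beta\in\mathcal C_s(x)$. If $|\alpha|\le\bar\alpha$ and $|\beta|\le\bar\beta$ on $Z_s(x)$ for constants $\bar\alpha,\bar\beta$, then $\bar\alpha\bar\beta\pm\alpha\beta\in\mathcal C_s(x)$.*

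*Proof.* (i) The first and last terms of (3.2) are non-negative. If $y\in S_x(\xi)$, then $(y+u(\xi))/(1+\lambda)$ is feasible and so costs at least as much as $y$. This says that the second term is non-negative. The same argument applies to the third term wherever the proxy condition holds.

(ii) By Farkas' lemma, a linear form is non-negative on $Q_s$ exactly when it is a non-negative combination of the rows of $W_s$. Substitute $p=\Gamma W_s\xi$, $u=Y\xi$, $\hat u=\hat Y\xi$ and $\sigma=\xi^\top W_s^\top\Sigma W_s\xi$, and compare coefficients.

(iii) Farkas' lemma gives $\beta=\pi^\top(b_x-Ay)+\beta_0(\xi)$, where $\pi\ge0$ is constant and $\beta_0$ is affine and non-negative on $Q_s$. Take $p=\alpha\pi$ and $\sigma=\alpha\beta_0$. The second claim follows from
$$
2(\bar\alpha\bar\beta\pm\alpha\beta)=(\bar\alpha+\alpha)(\bar\beta\pm\beta)+(\bar\alpha-\alpha)(\bar\beta\mp\beta).\qquad∎
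$$

### 3.3. Feedback Rules.

A *feedback rule* is a map $\tau(\xi,y)=Ty+T_0\xi$ into $\mathbb R^n$ such that
$$
b_{x,j}(\xi)-a_j^\top\tau(\xi,y)\in\mathcal C_s(x)\quad(j=1,\dots,m),\qquad \hat c_s(\xi)^\top\big(y-\tau(\xi,y)\big)\in\mathcal C_s(x).\tag{3.4}
$$
Let $\mathcal T_s(x)$ be the set of feedback rules. It always contains the identity $\tau=y$. For fixed $x$, Proposition 3.1(ii) turns (3.4) into a system of linear constraints.

**PROPOSITION 3.2.** *If $\tau\in\mathcal T_s(x)$, then $\tau(\xi,\cdot)$ maps $S_x(\xi)$ into itself for $\mu_s$-almost every $\xi$.*

*Proof.* By Proposition 3.1(i), the image of an optimal response is feasible and has no larger proxy cost. ∎

## 4. Two-Sided Decision Rule Bounds.

Let $h$ range over the quadratic forms in $\xi$ and $\tau$ over $\mathcal T_s(x)$. Define
$$
\begin{aligned}
U_s^+(x)&=\inf_{h}\Big\{\textstyle\int h\,d\mu_s:\ h-v^\top y\in\mathcal C_s(x)\Big\},&
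L_s^+(x)&=\sup_{h,\tau}\Big\{\textstyle\int h\,d\mu_s:\ v^\top\tau-h\in\mathcal C_s(x)\Big\},\\
L_s^-(x)&=\sup_{h}\Big\{\textstyle\int h\,d\mu_s:\ v^\top y-h\in\mathcal C_s(x)\Big\},&
U_s^-(x)&=\inf_{h,\tau}\Big\{\textstyle\int h\,d\mu_s:\ h-v^\top\tau\in\mathcal C_s(x)\Big\}.
\end{aligned}\tag{4.1}
$$
The problems $\underline{\mathcal O}$, $\overline{\mathcal O}$, $\underline{\mathcal P}$ and $\overline{\mathcal P}$ minimize, over $x\in\mathcal X$, the sum of $q^\top x$ and $\sum_sL_s^-(x)$, $\sum_sU_s^-(x)$, $\sum_sL_s^+(x)$ and $\sum_sU_s^+(x)$, respectively.

**THEOREM 4.1.** *Under Assumptions 1–3, every decomposition has the following properties.*

*(i) For all $x\in\mathcal X$, the values in (4.1) are finite and*
$$
\sum_sL_s^\pm(x)\le\mathbb E[f_x^\pm(\xi)]\le\sum_sU_s^\pm(x).
$$

*(ii) The inequalities (1.2) hold, where $\mathcal P^u$ and $\mathcal O^l$ are the MILPs of [17, Theorems 4.1 and 4.3].*

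*(iii) Each of the four problems is equivalent to an MILP whose only integer variables are $x_1,\dots,x_d$. The number of variables and constraints contributed by cell $s$ is polynomial in $d,k,m,n$ and the number of rows of $W_s$. The measure $\mathbb P_s$ enters only through $\Omega_s$.*

*Proof.* (i) By Proposition 3.1(iii), $\bar h\pm v^\top y\in\mathcal C_s(x)$ for a large constant $\bar h$. Taking $\tau=y$ shows that all four programs are feasible.

If $h$ is feasible for $U_s^+$, then $h\ge f_x^+$ almost everywhere by Proposition 3.1(i). If $(h,\tau)$ is feasible for $L_s^+$, then for almost every $\xi$ and any $y\in S_x(\xi)$,
$$
h(\xi)\le v(\xi)^\top\tau(\xi,y)\le f_x^+(\xi),
$$
where the second inequality uses Proposition 3.2. Integrating and applying (3.1) proves the claim for $f_x^+$. Replacing $V$ by $-V$ turns $(f_x^+,U_s^+,L_s^+)$ into $(-f_x^-,-L_s^-,-U_s^-)$, which gives the claim for $f_x^-$.

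(ii) The identity rule shows that $L_s^-\le L_s^+$ and $U_s^-\le U_s^+$. It therefore suffices to compare $\overline{\mathcal P}$ with $\mathcal P^u$ and $\underline{\mathcal O}$ with $\mathcal O^l$. Fix $x$ and omit the term $q^\top x$.

By [17, (4.5)], a feasible solution of $\mathcal P^u$ provides $\lambda\ge0$ and linear rules $p,u$ with $A^\top p+\lambda c=v$, such that $p\ge0$ and $Au\le\lambda b_x$ on $\Xi$, and hence on $\mathcal K$. Its objective value is $\mathbb E[h]$ for $h=b_x^\top p+c^\top u$. For every $s$,
$$
h-v^\top y=p^\top(b_x-Ay)+c^\top(u-\lambda y)\in\mathcal C_s(x).
$$
Thus $\sum_sU_s^+(x)\le\mathbb E[h]$.

Next write $\langle X,X'\rangle=\operatorname{Tr}(X^\top X')$. After the invertible substitutions $\tilde Y=Y\Omega$ and $\tilde P=P\Omega$, the form [17, (4.12)] of $\mathcal O^l$ minimizes $\langle V,\tilde Y\rangle$ subject to
$$
\langle C,\tilde Y\rangle\le\langle B_x,\tilde P\rangle,\quad (B_x\Omega-A\tilde Y)W^\top\ge0,\quad A^\top\tilde P=C\Omega,\quad \tilde PW^\top\le0.
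$$
This program is feasible, by [17, Theorem 4.3] applied with $\mathcal X=\{x\}$. Its value therefore equals that of its dual, which maximizes $-\langle\Gamma W,B_x\Omega\rangle-\langle Y,C\Omega\rangle$ subject to
$$
A^\top\Gamma W+\lambda C=-V,\qquad AY+\Lambda W=\lambda B_x,\qquad \Gamma,\Lambda,\lambda\ge0.
$$
For a dual feasible point put $p=\Gamma W\xi$, $u=Y\xi$ and $h=-b_x^\top p-c^\top u$. The dual objective is $\mathbb E[h]$, and $v^\top y-h\in\mathcal C_s(x)$ for all $s$ as before. Hence $\mathbb E[h]\le\sum_sL_s^-(x)$.

(iii) By (3.1) and (3.3), each program in (4.1) is a linear program of the stated size whose coefficients are affine in $x$. By (i) it is solvable. Replace the two maximization problems by their duals. Each bounding problem then becomes a joint minimization over $x$ and continuous variables $z$, and its only non-linear terms are products $x_iz_j$.

Choose an optimal $z$ for each of the finitely many $x$, and let $M$ bound the absolute values of all their entries. Replace $x_iz_j$ by a variable $z_{ij}$ subject to
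$$
|z_{ij}|\le Mx_i,\qquad |z_{ij}-z_j|\le M(1-x_i).
$$
These constraints force $z_{ij}=x_iz_j$ and retain the chosen optimal solutions. ∎

For rational data, Cramer's rule provides a valid $M$ of polynomial encoding length.

**REMARK 1.** The non-linear bounds of [17, Theorem 5.1] are the linear bounds of an equivalent lifted instance. Applying Theorem 4.1 to that instance gives two-sided bounds that are at least as tight as the lifted ones.

## 5. Convergence of the Bounds.

We measure the quality of a decomposition by
$$
\Delta=\max_{x\in\mathcal X}\ \max_{\pm}\ \sum_s\big(U_s^\pm(x)-L_s^\pm(x)\big).
$$
Both $\min\overline{\mathcal O}-\min\underline{\mathcal O}$ and $\min\overline{\mathcal P}-\min\underline{\mathcal P}$ are at most $\Delta$. Every minimizer of $\overline{\mathcal O}$ or $\overline{\mathcal P}$ is $\Delta$-optimal in $\mathcal O$ or $\mathcal P$, respectively. Fix $\rho\ge1$ with $\|V\|\le\rho$ and $\|B_x\|\le\rho$ for all $x\in\mathcal X$.

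**THEOREM 5.1.** *Under Assumptions 1–3 there is a constant $\kappa$, depending only on $A,k,\ell$ and $\rho$, such that the following hold for every $N\ge\kappa$.*

*(i) There is a decomposition into at most $N$ simplices, depending only on $N,\mathbb P,\Xi,A$ and $C$, with*
$$
\Delta\le\kappa\,\mathbb E[\|\xi\|^2]\,N^{-2/D}.
$$

*(ii) There is a plain decomposition into at most $N$ simplices, whose polytopes and measures depend only on $N,\mathbb P$ and $\Xi$, with*
$$
\Delta\le\kappa\,\mathbb E[\|\xi\|^2]\,N^{-1/D}.
$$

The proof combines an estimate for a single cell with a geometric lemma. For given $x$ and $s$, form $y_J(\xi)$, $\pi_J(\xi)$ and $\alpha_J(\xi)$ from $b_x(\xi)$, $\hat c_s(\xi)$ and $v(\xi)$. The *critical forms* are the components of $b_x-Ay_J$, $\pi_J$ and $\alpha_J$ over all bases $J$. There are at most $(m+2n)\binom mn$ of them.

**LEMMA 5.2.** *Fix $x\in\mathcal X$ and a cell with $\|\xi\|\le\rho$ on $Q_s$. Let $\Delta_s$ denote either of the gaps $U_s^\pm(x)-L_s^\pm(x)$.*

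*(i) We have $\Delta_s\le\kappa w_s$, where $\kappa$ depends only on $A$ and $\rho$.*

*(ii) If no critical form changes sign on $Q_s$ and no component of any $\pi_J$ cuts $Q_s$, then $\Delta_s=0$. In particular, $\Delta_s=0$ if no critical form cuts $Q_s$.*

*(iii) If $Q_s$ is a simplex and $\hat c_s(\xi)=(\omega_s^\top\xi)\,c_0$ for a fixed vector $c_0$, then $\Delta_s\le\kappa w_s\delta_s$, where $\kappa$ depends only on $A$, $c_0$ and $\rho$.*

*Proof.* By the symmetry $V\leftrightarrow-V$, it suffices to treat $U_s^+-L_s^+$. We drop the indices $s$ and $x$. The constant $\kappa$ may change from line to line.

(i) Both $v(\xi)$ and $y$ are bounded on $Z$ in terms of $A$ and $\rho$. By Proposition 3.1(iii), $\kappa\pm v^\top y\in\mathcal C$. Use $h=\pm\kappa$ and the identity rule.

(ii) Take $\xi_0$ in the relative interior of $Q$, and let $J$ be the basis provided by Proposition 2.1(i) at $\xi_0$. An affine function that is non-negative at $\xi_0$ and does not change sign on $Q$ is non-negative on $Q$. Thus $y_J(\xi)$ is feasible throughout $Q$.

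Each component of $\pi_J$ is either positive on $Q$ or zero on $Q$. In the latter case the corresponding component of $\alpha_J$ is non-negative on $Q$. By compactness, there is one $\lambda\ge0$ with $\alpha_J+\lambda\pi_J\ge0$ on $Q$.

The first line of (2.2) now shows that $\tau(\xi,y)=y_J(\xi)$ is a feedback rule. The second line shows that $v^\top y_J-v^\top y\in\mathcal C$. Hence $h=v^\top y_J$ is feasible for both $U^+$ and $L^+$.

(iii) If $\delta=0$, then (ii) applies, so assume $\delta>0$. Fix a vertex $\xi_0$ of $Q$ and put $b^0=b(\xi_0)$ and $v_0=v(\xi_0)$. Let $S_0$ and $z_0$ be the solution set and the value of $\min\{c_0^\top y:Ay\le b^0\}$. Let $y^*$ maximize $v_0^\top y$ over $S_0$, and put $f_0=v_0^\top y^*$.

We use Hoffman's theorem [8]: the distance from a point to a non-empty polyhedron is at most a constant times its largest constraint violation, where the constant depends only on the constraint matrix. The matrices below are $A$ and $A$ augmented by the row $c_0^\top$.

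*Step 1: Localizing the optimal responses.* At each vertex of $Q$ choose a feasible response that minimizes $c_0^\top y$, and let $u$ be an affine interpolant of these responses. Then $Au\le b$ on $Q$. By Hoffman's theorem, each vertex admits a feasible response within distance $\kappa\delta$ of $y^*$. Hence $c_0^\top u\le z_0+\kappa\delta$ at the vertices, and so on all of $Q$. Consider the non-empty polytope
$$
Z'=\{(\xi,y)\in Z:\ c_0^\top y\le c_0^\top u(\xi)\}.
$$
By Farkas' lemma, an affine function that is non-negative on $Z'$ has the form $\pi^\top(b-Ay)+\hat\lambda c_0^\top(u-y)+\beta_0(\xi)$, with constants $\pi,\hat\lambda\ge0$ and an affine $\beta_0\ge0$ on $Q$. Therefore
$$
\text{every affine function that is non-negative on }Z'\text{ belongs to }\mathcal C.\tag{5.1}
$$
If $(\xi,y)\in Z'$, then $y$ violates the system $Ay\le b^0$, $c_0^\top y\le z_0$ by at most $\kappa\delta$. Hence, for a constant $\kappa_1$,
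$$
\operatorname{dist}(y,S_0)\le\kappa_1\delta\qquad\text{for all }(\xi,y)\in Z'.\tag{5.2}
$$

*Step 2: A feedback rule that moves these responses close to $y^*$.* For $I\subseteq\{1,\dots,m\}$, let $\Pi_I$ be the orthogonal projector onto the span of $c_0$ and the $a_j$ with $j\in I$. There is a constant $\kappa_2$ such that
$$
\|\Pi_Iz\|\le\kappa_2\max\big\{|c_0^\top z|,\ |a_j^\top z|\ (j\in I)\big\}\qquad\text{for all }I\text{ and }z.\tag{5.3}
$$
Indeed, both sides are seminorms with the same kernel, and there are finitely many $I$. Put
$$
t=2+m\big(\rho+(\kappa_1+\kappa_2)\max_j\|a_j\|\big),\qquad R_j=\max_{y\in S_0}\,(b_j^0-a_j^\top y).
$$
One of the $m+1$ intervals $(t^i\delta,t^{i+1}\delta]$, $i=0,\dots,m$, contains none of the numbers $R_j$. Denote it by $(\theta,t\theta]$, so that $\delta\le\theta\le t^m\delta$, and let $I=\{j:R_j\le\theta\}$.

Some point of $S_0$ has slack at least $t\theta/m$ in every constraint $j\notin I$: if there are such constraints, average the maximizers defining their $R_j$. The point $y^*$ violates these slack requirements by at most $t\theta/m$. Hoffman's theorem thus gives $\bar y\in S_0$ with
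$$
\|\bar y-y^*\|\le\kappa\delta,\qquad b_j^0-a_j^\top\bar y\ge t\theta/m\quad(j\notin I).
$$
Define
$$
\tau(\xi,y)=\bar y+\Pi_I(y-\bar y).
$$
Then $c_0^\top\tau=c_0^\top y$, and $a_j^\top\tau=a_j^\top y$ for $j\in I$. The corresponding conditions in (3.4) therefore hold.

Now let $(\xi,y)\in Z'$, and use (5.2) to pick $y'\in S_0$ within distance $\kappa_1\delta$ of $y$. We have $c_0^\top(y'-\bar y)=0$. For $j\in I$ we have $|a_j^\top(y'-\bar y)|\le\theta$, because both slacks lie in $[0,\theta]$. By (5.3),
$$
\|\tau(\xi,y)-\bar y\|\le\kappa_1\delta+\kappa_2\theta\le(\kappa_1+\kappa_2)\theta.
$$
For $j\notin I$, the choice of $t$ now gives
$$
b_j(\xi)-a_j^\top\tau(\xi,y)\ge t\theta/m-\rho\delta-\|a_j\|(\kappa_1+\kappa_2)\theta\ge0.
$$
By (5.1), $\tau$ is a feedback rule. Moreover, $\|\tau-y^*\|\le\kappa\delta$ on $Z'$.

*Step 3: The two bounds.* By (5.2) and Step 2, the affine functions $f_0+\kappa\delta-v_0^\top y$ and $v_0^\top\tau-f_0+\kappa\delta$ are non-negative on $Z'$. By (5.1) they belong to $\mathcal C$.

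On $Z$ we have $\|v(\xi)-v_0\|\le\rho\delta$, while $\|y\|$ and $\|\tau\|$ are at most $\kappa$. By Proposition 3.1(iii), the functions $\kappa\delta-(v-v_0)^\top y$ and $\kappa\delta+(v-v_0)^\top\tau$ also belong to $\mathcal C$. Adding the certificates yields
$$
U^+\le(f_0+2\kappa\delta)w,\qquad L^+\ge(f_0-2\kappa\delta)w.\qquad∎
$$

The critical forms depend on $x$, and $\mathcal X$ may be exponentially large. We therefore need cells of which *every* hyperplane cuts only a small part. The next lemma is proved in Appendix A.

**LEMMA 5.3.** *There is a constant $\gamma$, depending only on $D$, with the following property. Let $\mu$ be a finite Borel measure on a simplex $E$ of dimension at most $D$ and diameter at most $2$, and let $r$ be a positive integer. Then $\mu$ is a sum of at most $\gamma r$ measures $\mu_s$, concentrated on simplices $Q_s\subseteq E$, such that every affine function $\varphi$ satisfies*
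$$
\sum_{s:\ \varphi\text{ cuts }Q_s}\mu_s(Q_s)\,(\operatorname{diam}Q_s)^{p-1}\le\gamma\,\mu(E)\,r^{-p/D}\qquad(p=1,2).\tag{5.4}
$$

*Proof of Theorem 5.1.* Let $\mu$ be the image of the measure $\|\xi\|_1^2\,\mathbb P(d\xi)$ under $\xi\mapsto\xi/\|\xi\|_1$. Its mass is at most $k\,\mathbb E[\|\xi\|^2]$. It is concentrated on the union of the polytopes
$$
\{\xi\in\mathcal K:\ \omega_i\xi_i\ge0\ \ \forall i,\ \ \omega^\top\xi=1\},\qquad\omega\in\{-1,1\}^k.
$$
Triangulate these polytopes. The number of simplices is bounded in terms of $k$ and $\ell$. Each has dimension at most $D$ and lies in the unit ball.

Partition their union into Borel *pieces*, each contained in one simplex. For (i), subdivide the pieces further according to the equivalence class of $c(\xi)$. Let $\kappa_0$ bound the number of pieces. Apply Lemma 5.3 with $r=\lfloor N/(\gamma\kappa_0)\rfloor$ to the restriction of $\mu$ to each piece. For $N\ge\gamma\kappa_0$ this gives at most $N$ pairs $(Q_s,\mu_s)$, and $r\ge N/(2\gamma\kappa_0)$.

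Let $\omega_s$ be the sign vector of the simplex from which $Q_s$ arose, and set
$$
\mathbb P_s(d\xi)=\frac{d\mu_s}{d\mu}\big(\xi/\|\xi\|_1\big)\,\mathbb P(d\xi).
$$
These measures sum to $\mathbb P$ and induce the measures $\mu_s$ as in Section 3.1.

For (ii), take $\hat c_s=c$. For (i), fix one representative of each equivalence class, depending only on $A$. Take $\hat c_s(\xi)=(\omega_s^\top\xi)c_0$, where $c_0$ represents the class of the piece. This proxy is admissible by Proposition 2.1(ii).

Now fix $x$. All cells from one piece have the same critical forms. By Lemma 5.2(ii), only cells cut by one of these forms contribute to the gap. Such a cell contributes at most $\kappa w_s\delta_s$ in case (i) and at most $\kappa w_s$ in case (ii). Sum (5.4) over the critical forms and the pieces, with $p=2$ and $p=1$, respectively. The resulting bounds do not depend on $x$. ∎

For absolutely continuous distributions on polytopes, no special construction is needed.

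**COROLLARY 5.4.** *Let $\Xi$ be a $D$-dimensional polytope on which $\mathbb P$ has a density. Consider the plain decomposition, with $\omega_s=\mathbf e_1$, induced by any triangulation of $\Xi$ into simplices of diameter at most $\delta$. Then $\Delta\to0$ as $\delta\to0$. If the density is bounded, then $\Delta=O(\delta)$. If in addition $c$ is constant on $\Xi$, then $\Delta=O(\delta^2)$.*

*Proof.* Enlarge $\rho$ so that it bounds $\|\xi\|$ on $\Xi$. The cells cut by a critical form lie in a slab of width $2\delta$. The intersection of such a slab with $\Xi$ has volume $O(\delta)$, uniformly over all slabs. Its probability therefore tends to zero uniformly, and it is $O(\delta)$ for a bounded density. Apply Lemma 5.2. ∎

**REMARK 2.** Every fixed instance admits a finite decomposition with $\Delta=0$. Take the pieces and proxies in the proof of Theorem 5.1(i), subdivide their simplices along the critical forms of all $x\in\mathcal X$, and triangulate. The $\pi_J$ are constant on each cell, so Lemma 5.2(ii) applies. The number of cells in this construction grows with $|\mathcal X|$. Theorem 5.1(i) reaches accuracy $\varepsilon$ with $O(\varepsilon^{-D/2})$ cells regardless of $|\mathcal X|$.

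## 6. Optimality of the Rates.

Let $\xi=(1,\zeta)$ with $\zeta$ uniform on $[0,1]^D$, and fix an integer $r\ge2$. A *splitting* is a representation $\mathbb P=\sum_{s=1}^N\mathbb P_s$ by non-negative measures, together with Borel sets $E_s\subseteq\Xi$ on which they are concentrated. A distribution $\mathbb P'=\sum_s\mathbb P_s'$ is *compatible* with the splitting if each $\mathbb P_s'$ is a non-negative measure concentrated on $E_s$ with the same moments of order at most $r$ as $\mathbb P_s$.

A bound that uses only the sets $E_s$ and these moments must be valid for all compatible distributions. The bounds of Section 4 are of this kind: let $E_s$ be the part of $\Xi\cap\operatorname{cone}(Q_s)$ on which the proxy condition holds.

**THEOREM 6.1.** *There is $\gamma>0$, depending only on $D$ and $r$, such that the following hold for every $N$. All instances have $A=(-1,-1,1)^\top$, $v=1$ and $\|B_x\|\le2$.*

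*(i) There is an instance with $c=1$ and $d=O(N^{2/D})$ such that, for every splitting into $N$ parts, some compatible distribution lowers both $\min\mathcal O$ and $\min\mathcal P$ by at least $\gamma N^{-2/D}$.*

*(ii) For every splitting into $N$ parts there are an instance with $|\mathcal X|=1$ and a compatible distribution that lowers both optimal values by at least $\gamma N^{-1/D}$.*

*Proof.* The positive constants $\gamma_1,\gamma_2,\gamma_3$ below depend only on $D$ and $r$. We use the Richter–Tchakaloff theorem [1]: for $R$ integrable functions and a finite measure concentrated on a Borel set, some non-negative measure with at most $R$ atoms in that set has the same integrals.

Fix a splitting and let $R=\binom{D+r}{r}$. We obtain measures $\mathbb P_s^a$ with at most $R$ atoms in $E_s$ that match the moments of $\mathbb P_s$. Let $G_{si}$ consist of $0$, $1$ and the $\zeta_i$-coordinates of these atoms, and put $d_{si}(u)=\operatorname{dist}(u,G_{si})$.

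The set on which $d_{si}(\zeta_i)\le\varepsilon$ for all $i$ has volume at most $(2(R+2)\varepsilon)^D$. Choose $\varepsilon$ so that this number equals $\mathbb P_s(\Xi)/2$. Since $\mathbb P_s\le\mathbb P$, at least half of the mass of $\mathbb P_s$ lies outside the set. Thus, for $p\in\{1,2\}$,
$$
\sum_i\int d_{si}(\zeta_i)^p\,d\mathbb P_s\ge\gamma_1\,\mathbb P_s(\Xi)^{1+p/D}.
$$
By convexity, $\sum_s\mathbb P_s(\Xi)^{1+p/D}\ge N^{-p/D}$. For each $p$ there is therefore a coordinate $i$ with
$$
\sum_s\int d_{si}(\zeta_i)^p\,d\mathbb P_s\ge\gamma_2N^{-p/D}.\tag{6.1}
$$

Put $\psi_t=\mathbf 1\{\zeta_i>t\}$ if $p=1$ and $\psi_t=(\zeta_i-t)^+$ if $p=2$. Let $g_s(t)=\int\psi_t\,d(\mathbb P_s-\mathbb P_s^a)$. If $\phi^{(p-1)}$ is Lipschitz on $[0,1]$, then Taylor's formula and the matching moments give
$$
\int\phi(\zeta_i)\,d(\mathbb P_s-\mathbb P_s^a)=\int_0^1\phi^{(p)}(t)\,g_s(t)\,dt.\tag{6.2}
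$$
For $p=1$ take $\phi=d_{si}$. For $p=2$, between consecutive points $a<b$ of $G_{si}$, take
$$
\phi(u)=\frac{(b-a)^2}{2\pi^2}\sin^2\frac{\pi(u-a)}{b-a}.
$$
This function is continuously differentiable and satisfies $\phi\ge(2/\pi^2)d_{si}^2$. In both cases $|\phi^{(p)}|\le1$, and $\phi$ vanishes at the atoms. Hence (6.1) and (6.2) imply
$$
\sum_s\int_0^1|g_s(t)|\,dt\ge(2/\pi^2)\gamma_2N^{-p/D}.
$$
Taking $\phi(u)=u^p$ in (6.2) shows that $\int_0^1g_s=0$, so the positive parts account for half of this sum. Consequently $\sum_sg_s(t)^+\ge\gamma_3N^{-p/D}$ for all $t$ in a set of positive length.

Choose such a $t$ outside all the sets $G_{si}$. Let $\mathbb P_s'=\mathbb P_s^a$ if $g_s(t)>0$, and $\mathbb P_s'=\mathbb P_s$ otherwise. Then $\mathbb P'$ is compatible, and
$$
\mathbb E_{\mathbb P}[\psi_t]-\mathbb E_{\mathbb P'}[\psi_t]\ge\gamma_3N^{-p/D}.\tag{6.3}
$$

For (ii), let $p=1$ and let the follower minimize $(t-\zeta_i)y$ over $0\le y\le1$, with the lower bound listed twice. Under both distributions the response is almost surely unique and equals $\psi_t$. The claim follows from (6.3).

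For (i), let $p=2$ and fix in advance a uniform grid in $[0,1]$ with $O(N^{2/D})$ points and spacing at most $\gamma_3N^{-2/D}/2$. Let $\mathcal X$ consist of the unit vectors indexed by the pairs $(i,t')$, where $i$ is a coordinate and $t'$ is a grid point. Under decision $(i,t')$, the follower minimizes $y$ subject to $y\ge\zeta_i-t'$ and $0\le y\le1$. The leader's direct cost is $-(1-t')^2/2$.

The unique response is $(\zeta_i-t')^+$, so every decision has total expected cost zero under $\mathbb P$. The left side of (6.3) is $1$-Lipschitz in $t$. Rounding $t$ to the grid thus gives a decision whose cost under $\mathbb P'$ is at most $-\gamma_3N^{-2/D}/2$. ∎

Part (i) shows that the exponent in Theorem 5.1(i) is optimal for constants independent of $d$, even if the cells are tailored to the whole instance. By Remark 2, the instance has to vary with $N$. Since this instance has $c=v$, the same limit already applies to single-level problems. Part (ii) shows that the exponent in Theorem 5.1(ii) is optimal for plain decompositions chosen without knowledge of the follower's cost.

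## 7. Two Examples.

We first return to the market entrant of Example 1 and use the single plain cell $Q=\Xi$.

The map $\tau=(y_1,y_2+y_3,0)$ preserves feasibility and cost, so it is a feedback rule by Proposition 3.1(iii). As $v^\top\tau=0$, we have $L^+(x)\ge0$ for both decisions. Also $-v^\top y=y_3\in\mathcal C(x)$, so $U^+(x)\le0$. Hence
$$
\min\underline{\mathcal P}=\min\overline{\mathcal P}=0.
$$
By contrast, the interval in (1.1) has length at least $1/8$ under every lifting.

For $x=1$, the map $\tau'=(y_1,0,y_2+y_3)$ is also a feedback rule. With $h=-\zeta(\zeta-1)/2$, Proposition 3.1(iii) gives
$$
h-v^\top\tau'=\tfrac\zeta2\,(y_2+y_3-\zeta+1)+\big(1-\tfrac\zeta2\big)(y_2+y_3)\in\mathcal C(1).
$$
Since $\mathbb E[h]=-1/6$, we obtain $\min\overline{\mathcal O}\le-1/24$. A single cell thus certifies that entry is profitable for an optimistic leader and unprofitable for a pessimistic one.

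The upper bound on $\mathcal P$ can also improve strictly. Let $\zeta$ be uniform on $[-1,1]$, let the follower minimize $\zeta y$ over $0\le y\le1$, and let $v=1$ and $q=0$. Then $f_x^+=\mathbf 1\{\zeta\le0\}$ and $\min\mathcal P=1/2$.

For each of the Lipschitz liftings allowed in [17], the upper bound obtained there is the expectation of a continuous majorant of $f_x^+$, and so it exceeds $1/2$. Now use the two cells $[-1,0]$ and $[0,1]$ with the proxies $-1$ and $+1$. All critical forms are constant, and Lemma 5.2(ii) shows that all four of our bounds equal $1/2$.

## 8. Conclusion.

Decision rules that take an optimal response as an argument provide lower bounds on pessimistic and upper bounds on optimistic stochastic bilevel programs. They require no optimal policy of the follower and no additional integer variables. Under Assumptions 1–3, suitable decompositions into $N$ cells bracket both problems to within $O(N^{-2/D})$, uniformly in the number of the leader's variables for data of bounded norm. With this uniformity, the exponent is optimal among bounds based on cell supports and fixed-order moments. It remains open how to compute good decompositions efficiently, and for which constraint matrices the constants are polynomial.

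## Appendix A. Proofs.

We use Matoušek's partition theorem [12] in the following form. For $D\ge2$, a finite set $X\subset\mathbb R^D$ and an integer $2\le j<|X|$, the set $X$ can be partitioned into classes of size between $j$ and $2j$, each contained in a simplex, such that every hyperplane crosses $O((|X|/j)^{1-1/D})$ of the simplices. The constant depends only on $D$. The simplices are relatively open and may be unbounded or lower-dimensional. A hyperplane crosses a simplex if it meets it without containing it. For $D=1$, the same statement holds with blocks of consecutive points.

*Proof of Lemma 5.3.* We may assume $\mu(E)=1$. If $E$ is a point, one cell suffices. Lowering the dimension only improves the exponents, so we may take $E$ to be full-dimensional in $\mathbb R^D$. All implied constants depend only on $D$.

*Step 1: Few sign changes.* We first find $O(r)$ polytopes in $E$, carrying measures that sum to $\mu$, such that any affine function changes sign only on polytopes of total mass $O(r^{-1/D})$. For $r=1$ use $E$ itself.

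For $r\ge2$, choose sets $X_j\subset E$ of $rj$ distinct points whose uniform distributions converge weakly to $\mu$. Slightly perturbed empirical samples will do. The partition theorem gives at most $r$ classes, each of mass at most $2/r$. Intersect the closure of each enclosing simplex with $E$, triangulate the intersection into $O(1)$ simplices, and distribute the points of the class among them. We obtain $O(r)$ simplices $Q_{js}\subseteq E$ with measures $\mu_{js}$. Those on which a given affine function changes sign have total mass $O(r^{-1/D})$.

Pad the lists with zero measures so that their length does not depend on $j$. Describe each simplex by $D+1$ points, allowing repetitions. Along a subsequence, all these points converge, and each $\mu_{js}$ converges weakly to some $\mu_s$. The limit $\mu_s$ is concentrated on the convex hull $Q_s$ of the limit points, and $\sum_s\mu_s=\mu$.

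If $\varphi$ changes sign on $Q_s$, then it changes sign on $Q_{js}$ for all large $j$. The total masses converge, so the bound $O(r^{-1/D})$ passes to the limit.

*Step 2: Few cuts.* By Carathéodory's theorem, $Q_s$ is covered by the relative interiors of the at most $2^{D+1}$ simplices spanned by affinely independent subsets of its generating points. Split $\mu_s$ into parts concentrated on these relative interiors.

Shrink each of these simplices slightly about its barycenter, so that the resulting closed simplex retains all but a fraction $r^{-1/D}$ of the mass of its part. Assign all discarded mass to one extra cell $E$. An affine function that cuts a shrunken simplex vanishes at a relative interior point of the original simplex without vanishing identically on it. It therefore changes sign on $Q_s$.

After relabeling, we have $O(r)$ simplices with masses $w_s$ and diameters $\delta_s$ such that, for a constant $\gamma_0$,
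$$
\sum_{s:\ \varphi\text{ cuts }Q_s}w_s\le\gamma_0r^{-1/D}\qquad\text{for every affine }\varphi.\tag{A.1}
$$

*Step 3: Small diameters.* Apply (A.1) to $\varphi(\xi)=\xi_i-t$ and integrate over the range of $\xi_i$ on $E$, which has length at most $2$. Each simplex is cut for an interval of values $t$ whose length is its width in direction $i$. Summing over $i$ gives
$$
\sum_sw_s\delta_s\le2D\gamma_0r^{-1/D}.
$$
By Markov's inequality, the cells with $\delta_s\le4D\gamma_0r^{-1/D}$ carry at least half of the mass.

*Step 4: Iteration.* For $j=0,\dots,\lceil2\log_2r\rceil-1$, apply Steps 1–3 to the mass not yet assigned, with $r_j=\lceil r2^{-j/4}\rceil$ in place of $r$. Keep only the cells of diameter at most $4D\gamma_0r_j^{-1/D}$. Round $j$ starts with mass at most $2^{-j}$. The final remainder has mass at most $r^{-2}$ and is assigned to the cell $E$.

The total number of cells is $O(\sum_jr_j)+1=O(r)$. For $p\in\{1,2\}$, the contribution of round $j$ to the left side of (5.4) is
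$$
O\big(2^{-j}r_j^{-p/D}\big)=O\big(2^{-j/2}r^{-p/D}\big).
$$
The remainder contributes at most $2r^{-2}\le2r^{-p/D}$. Summing over $j$ proves (5.4). ∎
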